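\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}

\title{A Short Proof of Linear Convergence for Semi-Stochastic Frank-Wolfe Algorithms with Away-Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Goldfarb, Iyengar and Zhou that the semi-stochastic Frank-Wolfe algorithm with away-steps converges linearly in expectation. The geometric part consists of checking that one explicit point is feasible. The probabilistic part consists of taking the expectation of one inequality whose progress term is linear in the sampled gradient. The rate and the batch sizes are unchanged, and the same argument proves the block-coordinate theorem. Two constants in the original statement must be given the meaning they have in the original proof; an example shows that the statement fails otherwise.
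\end{abstract}

\section{Introduction}

\subsection{Motivations}
Fitting a model to a large data set often means minimizing an average of many convex losses over a polytope. Frank-Wolfe methods avoid projections onto the polytope, and sampling avoids a pass over the data at each step. \citet{GIZ16} combined away-steps with a growing sample and proved linear convergence in expectation, provided that drop steps become geometrically rare. Their proof rests on seven lemmas and a corollary, with the polyhedral geometry imported from other papers. It bounds the second moment of a random directional derivative and then treats four kinds of step separately. We show that much less is needed.

\subsection{Contributions}
We prove their main result (Theorem~\ref{thm:main}) and its block-coordinate version (Theorem~\ref{thm:block}). There are three simplifications.
\begin{description}
\item[1] The average of the active vertices can be moved a fixed distance along any direction that is feasible at the current iterate. Checking the constraints one at a time proves this, and with it the key geometric inequality. No duality, pyramidal width or extremal convex decomposition is involved.
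\item[2] We compare the actual step size with a trial step size that is fixed \emph{before} the sample is drawn. The progress term is then linear in the sampled gradient, so unbiasedness applies directly. This replaces both the second-moment estimate and the four cases.
\item[3] We bound the squared distance to an optimal point by a directional derivative rather than by the optimality gap. A difference of squares then handles the linear term of the objective, and the optimal set need not be characterized.
\end{description}
Beyond elementary inequalities, we use only the descent lemma, first-order optimality conditions and Carath\'eodory's theorem. Hoffman's bound is proved where it is needed.

\subsection{Related Work}
Away-steps were added to the method of \citet{FW56} by \citet{Wol70}. The work closest to ours, apart from \citet{GIZ16}, is the deterministic analysis of \citet{BS15}, to whom the constants $\Omega_{\mc P}$ and $\kappa$ and inequality \eqref{eq:geom} are due. They prove that inequality by linear programming duality, in an argument that already uses the average of the active vertices. Lemma~\ref{lem:geom} is a primal form of it. Lemma~\ref{lem:error} is a variant of their Lemma~2.5, in the shape of the restricted secant inequality of \citet{ZY13}. Its first half is a standard proof of the bound of \citet{Hof52}; see also \citet{Gul10}.

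Other routes to inequalities like \eqref{eq:geom} use a transfer of mass between convex decompositions \citep{GH13,Gar26}, the pyramidal width \citep{LJJ15,BCC22} or the facial distance \citep{PR15,WPP24}. They lead to other constants, and relating the last two to constraint slacks is a separate step \citep{PW26}.

Comparison with a trial step is a familiar device. \citet{GH13} move an amount of mass proportional to a bound on the distance to the optimum. \citet{LJJSP13} use one trial step for all blocks, as do \citet{OALDL16} for away-steps in the absence of drop steps. Here the device serves to separate the geometry from the sampling. Obtaining linear rates from growing samples goes back at least to \citet{FS12}. Finally, \citet{GIZ17} dispense with the drop-step hypothesis for strongly convex objectives and independent sampling, with about $k/2$ in place of $k$ in the exponent. Their proof keeps the four cases and the imported geometry, and adds empirical process estimates.

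\subsection{Notation}
Vectors and matrices are bold, $\mb C_i$ is row $i$ of $\mb C$, and a superscript $(k)$ marks iteration $k$. The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices.

\section{The Semi-Stochastic Method for Empirical Risk Minimization}

\subsection{Problem description and assumptions}
The problem is
\begin{equation}\label{P1}\tag{P1}
F^*=\min_{\mb x\in\mc P}\Big\{F(\mb x)\equiv\frac1n\sum_{i=1}^n f_i(\mb a_i^\top\mb x)+\ip{\mb b}{\mb x}\Big\},
\qquad \mc P=\{\mb x\in\R^p:\mb C\mb x\le\mb c\}.
\end{equation}
Here $\mc P$ is a polytope with vertex set $V$ and diameter $D>0$. Each $f_i:\R\to\R$ is differentiable and strongly convex with parameter at least $\sigma_F>0$, and $\nabla F$ is $L$-Lipschitz on $\R^p$. Thus the descent lemma holds:
\begin{equation}\label{eq:descent}
F(\mb x+\mb v)\le F(\mb x)+\ip{\nabla F(\mb x)}{\mb v}+\tfrac L2\norm{\mb v}^2 .
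\end{equation}
Let $\mb A$ have rows $\mb a_i^\top$. We take $\mb A\ne\mb 0$; the remaining case, a linear program, is covered at the end of Appendix~\ref{app:main}. Put $\mb g_i(\mb x)=f_i'(\mb a_i^\top\mb x)\mb a_i+\mb b$, so that $\nabla F$ is the average of the $\mb g_i$.

\subsection{The Main Result}
Algorithm~\ref{alg} stores $\mb x^{(k)}$ as a convex combination of a set $U^{(k)}$ of at most $N$ vertices, with positive weights $\mu^{(k)}_{\mb v}$. One can take $N=|V|$, or $N=p+1$ if the combination is reduced by Carath\'eodory's theorem.

\begin{algorithm}[ht]
\caption{Semi-stochastic Frank-Wolfe with away-steps \citep{GIZ16}}\label{alg}
\begin{algorithmic}[1]
\STATE Start from $\mb x^{(1)}\in V$ and $U^{(1)}=\{\mb x^{(1)}\}$.
\FOR{$k=1,2,\ldots$ (superscripts $(k)$ omitted)}
\STATE Draw a uniform $m_k$-element subset $\mc J$ of $\{1,\dots,n\}$ and let $\mb g=\frac1{m_k}\sum_{i\in\mc J}\mb g_i(\mb x)$.
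\STATE Choose $\mb p\in\arg\min_{\mb v\in V}\ip{\mb g}{\mb v}$ and $\mb u\in\arg\max_{\mb v\in U}\ip{\mb g}{\mb v}$.
\STATE If $\ip{\mb g}{\mb p-\mb x}\le\ip{\mb g}{\mb x-\mb u}$, let $\mb d=\mb p-\mb x$ and $\bar\gamma=1$. Otherwise let $\mb d=\mb x-\mb u$ and $\bar\gamma=\mu_{\mb u}/(1-\mu_{\mb u})$.
\STATE Let $\gamma=\min\{-\ip{\mb g}{\mb d}/(L\norm{\mb d}^2),\,\bar\gamma\}$, with $\gamma=0$ if $\mb d=\mb 0$.
\STATE Move to $\mb x^{(k+1)}=\mb x+\gamma\mb d$, update the weights accordingly, and discard vertices of weight zero. Optionally apply Carath\'eodory's reduction.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $D^{(k)}$ be the event that iteration $k$ is a \emph{drop step}, one that removes a vertex from the combination. We use only that it contains the event $\gamma=\bar\gamma<1$, on which the weight of $\mb u$ becomes zero.

The theorem involves the following constants. Let $\zeta$ be the least positive slack $c_i-\mb C_i\mb v$ over all rows $i$ and vertices $\mb v$. Let $\phi$ be the largest $\norm{\mb C_i}$ among constraints that are not tight on all of $\mc P$, and let $\Omega_{\mc P}=\zeta/\phi$. Let $G$ be the maximum over $\mc P$ of the norm of $\mb G(\mb x)=\frac1n(f_i'(\mb a_i^\top\mb x))_{i=1}^n$. Fix numbers $\theta$ and $\Gamma$ such that
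\begin{equation}\label{eq:const}
\theta\ge\max_{\mb B}\lambda_{\min}(\mb B\mb B^\top)^{-1/2}
\qquad\text{and}\qquad
\norm{\mb g^{(k)}}\le\Gamma\quad\text{for all }k,
\end{equation}
where $\mb B$ ranges over the matrices formed from linearly independent rows of $\mb C$, $\mb A$ and $\mb b^\top$. For instance, $\Gamma=\max_{i,\,\mb x\in\mc P}\norm{\mb g_i(\mb x)}$ will do. Finally, set
\begin{gather*}
\kappa=\theta^2\Big\{D\norm{\mb b}+3GD\norm{\mb A}+\frac{2n}{\sigma_F}(G^2+1)\Big\},
\qquad
\rho_*=\frac{\Omega_{\mc P}^2}{8N^2\kappa LD^2},\\
C_2=\max_{\mb x\in\mc P}\frac1{n-1}\sum_{i=1}^n\norm{\mb g_i(\mb x)-\nabla F(\mb x)}^2\qquad(C_2=0\text{ if }n=1).
\end{gather*}
Lemmas~\ref{lem:geom} and~\ref{lem:error} show that $\rho_*\le1/16$.

\begin{Theorem}\label{thm:main}
Let $0<\rho\le\rho_*$ and $\alpha,\beta\in(0,1)$. Apply Algorithm~\ref{alg} to \eqref{P1} with $m_k=\lceil n/(1+n(1-\rho)^{2\alpha k})\rceil$, and suppose that $\Prob(D^{(k)})\le(1-\rho)^{\beta k}$ for all $k$. Then, for all $k\ge1$,
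\[
\E\{F(\mb x^{(k+1)})-F^*\}\le C_3(1-\rho)^{\min(\alpha,\beta)k},
\]
where
\[
C_3=F(\mb x^{(1)})-F^*+\frac{\Gamma\sqrt{C_2}}{L\{1-(1-\rho)^{1-\alpha}\}}+\frac{\Gamma^2}{2L\{1-(1-\rho)^{1-\beta}\}}.
\]
\end{Theorem}
\noindent The proof is in Appendix~\ref{app:main}.

\medskip
\noindent\textbf{Remarks:} Theorem~1 of \citet{GIZ16} is the case
\[
\rho=\rho_0:=\frac{\Omega_{\mc P}^2}{8N^2\kappa D\max(G,LD)}\le\rho_*,
\]
with the constants read as its proof requires.
\begin{description}
\item[1] That paper writes $G$ for $\Gamma$ in $C_3$, and its proof uses $\norm{\mb g^{(k)}}\le G$. This bound does not follow from the definition of $G$. Whenever it holds, $\Gamma=G$ gives the printed $C_3$. If one instead enlarges $G$ throughout until the bound holds, then $\rho_0$ decreases and Theorem~\ref{thm:main} again applies.
\item[2] Its formula for the Hoffman constant, $\theta=\max_{\mb B}1/\lambda_{\min}(\mb B\mb B^\top)$, lacks a square root. That value satisfies \eqref{eq:const} whenever it is at least $1$.
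\item[3] Expanding the squares in our $C_2$ gives the printed $C_2$, in which $f_j'(\mb a_i^\top\mb x)$ is a misprint for $f_j'(\mb a_j^\top\mb x)$.
\end{description}
Section~\ref{sec:example} shows that neither of the first two corrections can simply be omitted.

\section{The Block-Coordinate Method}
Now let $\mc P=\mc P_{[1]}\times\dots\times\mc P_{[q]}$, with $\mb C$ block diagonal, and let a subscript $[l]$ select block $l$. The block-coordinate algorithm of \citet{GIZ16} keeps a set $U_{[l]}$ of at most $N$ vertices for each block. At iteration $k$ it forms $\mb g$ as before and independently draws a uniform $r$-element subset $\mc L$ of $\{1,\dots,q\}$. It then performs lines 4--7 of Algorithm~\ref{alg} in each block $l\in\mc L$, using $\mb g_{[l]}$. Let $D^{(k)}_{[l]}$ be the event that block $l$ is selected and makes a drop step at iteration $k$.

\begin{Theorem}\label{thm:block}
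Let $0<\rho\le\rho_*$, $\hat\rho=r\rho/q^2$ and $\alpha,\beta\in(0,1)$. Run the block-coordinate algorithm with $m_k=\lceil n/(1+n(1-\hat\rho)^{2\alpha k})\rceil$, and suppose that $\Prob(D^{(k)}_{[l]})\le(1-\hat\rho)^{\beta k}$ for all $k$ and $l$. Then, for all $k\ge1$,
\[
\E\{F(\mb x^{(k+1)})-F^*\}\le C_4(1-\hat\rho)^{\min(\alpha,\beta)k},
\]
where
\[
C_4=F(\mb x^{(1)})-F^*+\frac{r\Gamma\sqrt{C_2}}{q^2L\{1-(1-\hat\rho)^{1-\alpha}\}}+\frac{\Gamma^2}{2L\{1-(1-\hat\rho)^{1-\beta}\}}.
\]
\end{Theorem}
\noindent The proof is in Appendix~\ref{app:block}.

\medskip
\noindent\textbf{Remark:} Taking $\rho=\rho_0$ gives Theorem~2 of \citet{GIZ16}, read as above, with the last two terms of its constant divided by $q$ and by $r$ respectively.

\section{A One-Dimensional Example}\label{sec:example}
This example explains the corrections and is not used in the proofs. For $s\ge1$ and $\lambda>0$ take
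\[
n=2,\quad a_1=a_2=s,\quad b=0,\quad f_1(\tau)=\tfrac12(\tau+1)^2,\quad f_2(\tau)=\tfrac12(\tau-1)^2,
\]
and describe $\mc P=[0,1/s]$ by $-\lambda x\le0$ and $\lambda x\le\lambda/s$. Then $F(x)=(s^2x^2+1)/2$, and
\[
L=s^2,\quad D=\Omega_{\mc P}=\frac1s,\quad N=2,\quad G=\sigma_F=1,\quad C_2=2s^2,\quad
\rho_0=\frac{1}{32(8+3\sqrt2)s^2\theta^2}.
\]
For $\lambda=s$ the printed formula gives $\theta=s^{-2}$. Then $\rho_0>1$ for $s\ge20$, and the powers of $1-\rho_0$ in the statement are undefined.

Next let $\theta=1/s$. This is the corrected value for $\lambda=s$, and also the printed value for $\lambda=\sqrt s$. Now $\rho_0<1/300$ does not depend on $s$. Start at the minimizer $x^{(1)}=0$, with $\rho=\rho_0$ and $\alpha=\beta=1/2$. Let $K\ge2$ be the first index with $(1-\rho_0)^K<1/2$, so that $m_k=1$ for $k<K$ and $m_k=2$ for $k\ge K$. From either vertex, the sample $\{2\}$ leads to $1/s$, and the samples $\{1\}$ and $\{1,2\}$ lead to $0$. Hence $\Prob(D^{(k)})\le1/2\le(1-\rho_0)^{k/2}$ for $k\le K$, and $\Prob(D^{(k)})=0$ afterwards. The hypotheses hold, and $\E\{F(x^{(2)})-F^*\}=1/4$. But with $G$ in place of $\Gamma$ we would have $C_3=O(1/s)$, so the printed bound fails for large $s$.

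\section{Conclusion and Discussion}
Both convergence theorems follow from one feasible point, one error bound and one trial step size. The argument uses nothing about the sampled gradient except that it is bounded, conditionally unbiased and of geometrically decreasing variance. We have kept the drop-step hypothesis of the original theorems. It enters only when the final recursion is summed.

\appendix
\section*{Appendix}
\section{Some Useful Lemmas}
Write $\omega=\Omega_{\mc P}/N$, so that $\rho_*=\omega^2/(8\kappa LD^2)$. The first lemma contains all the geometry of away-steps.

\begin{Lemma}\label{lem:geom}
Let $U\subset V$ have at most $N$ elements and average $\bar{\mb u}$. Let $\mb x\in\operatorname{conv}(U)$, $\mb y\in\mc P$ and $\mb z=\mb x-\mb y$. If $\mb z\neq\mb 0$, then $\bar{\mb u}-\omega\mb z/\norm{\mb z}\in\mc P$. Consequently $\omega\le D$ and, for every $\mb g\in\R^p$,
\begin{equation}\label{eq:geom}
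\omega\ip{\mb g}{\mb z}\le\norm{\mb z}\max_{\mb u\in U,\ \mb p\in V}\ip{\mb g}{\mb u-\mb p}.
\end{equation}
\end{Lemma}
\begin{proof}
If constraint $i$ is tight on all of $U$, it is tight at $\mb x$. Then $\mb C_i\mb z\ge0$, and moving along $-\mb z$ cannot violate it. Otherwise its slack at $\bar{\mb u}$ is at least $\zeta/N$, and a move of length $\omega$ uses at most $\phi\omega=\zeta/N$ of that slack. So the point is feasible. Thus $\omega\mb z/\norm{\mb z}$ is a point of $\operatorname{conv}(U)$ minus a point of $\mc P$, which gives both consequences. For $\mb z=\mb 0$, \eqref{eq:geom} is trivial.
\end{proof}

The second lemma stands in for strong convexity of $F$.

\begin{Lemma}\label{lem:error}
For every $\mb x\in\mc P$ there is a minimizer $\mb y$ of \eqref{P1} with $\norm{\mb x-\mb y}^2\le\kappa\ip{\nabla F(\mb x)}{\mb x-\mb y}$. Moreover, $\kappa L\ge2$.
\end{Lemma}
\begin{proof}
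Let $\mb E$ be $\mb A$ with the row $\mb b^\top$ appended, and fix a minimizer $\mb x^*$. Let $\mb y$ be the projection of $\mb x$ onto $\{\mb v\in\mc P:\mb E\mb v=\mb E\mb x^*\}$. It is a minimizer because $F(\mb v)$ depends only on $\mb E\mb v$. We may assume that $\mb z=\mb x-\mb y\ne\mb 0$.

By the optimality conditions for the projection, $\mb z$ is a nonnegative combination of the rows of $\pm\mb E$ and the rows of $\mb C$ that are tight at $\mb y$. By Carath\'eodory's theorem, linearly independent rows suffice. So $\mb z=\mb B^\top\boldsymbol\eta$ with $\mb B$ as in \eqref{eq:const}, and hence $\norm{\boldsymbol\eta}\le\theta\norm{\mb z}$. The rows taken from $\mb C$ have nonnegative coefficients and satisfy $\mb C_i\mb z\le0$. Therefore $\norm{\mb z}^2=\ip{\boldsymbol\eta}{\mb B\mb z}\le\norm{\boldsymbol\eta}\norm{\mb E\mb z}$, which gives Hoffman's bound $\norm{\mb z}\le\theta\norm{\mb E\mb z}$.

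Put $w=\ip{\nabla F(\mb x)}{\mb z}$. Optimality of $\mb y$ and strong convexity of the $f_i$ give
\begin{equation}\label{eq:mono}
w\ge\ip{\nabla F(\mb x)-\nabla F(\mb y)}{\mb z}\ge\frac{\sigma_F}{n}\norm{\mb A\mb z}^2 .
\end{equation}
Also $w=\ip{\mb b}{\mb z}+s$ with $s=\ip{\mb G(\mb x)}{\mb A\mb z}$, so
\[
\ip{\mb b}{\mb z}^2=s^2+(\ip{\mb b}{\mb z}-s)w\le G^2\norm{\mb A\mb z}^2+D(\norm{\mb b}+G\norm{\mb A})w .
\]
Together these yield
\[
\norm{\mb z}^2\le\theta^2\big(\norm{\mb A\mb z}^2+\ip{\mb b}{\mb z}^2\big)
\le\theta^2\Big\{D\norm{\mb b}+GD\norm{\mb A}+\frac n{\sigma_F}(G^2+1)\Big\}w\le\kappa w .
\]

For the last claim pick $\mb a_i\ne\mb 0$. The choice $\mb B=\mb a_i^\top$ shows that $\theta\norm{\mb a_i}\ge1$. The second inequality in \eqref{eq:mono} holds for any two points, and for $\mb z=\mb a_i$ it gives $L\ge\sigma_F\norm{\mb a_i}^2/n$. Since $\kappa\ge2n\theta^2/\sigma_F$, we get $\kappa L\ge2$.
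\end{proof}

The third lemma lets us replace the actual step size by any trial value.

\begin{Lemma}\label{lem:step}
Let $\mb g,\mb d,\gamma,\bar\gamma$ be as in Algorithm~\ref{alg}, and let $\delta$ be the indicator of $\gamma=\bar\gamma<1$. For every vector $\mb e$ and every $t\in[0,1]$,
\[
\gamma\ip{\mb g-\mb e}{\mb d}+\frac L2\gamma^2\norm{\mb d}^2
\le t\ip{\mb g}{\mb d}+\frac L2t^2\norm{\mb d}^2+\frac{\norm{\mb g}\norm{\mb e}}{L}+\delta\,\frac{\norm{\mb g}^2}{2L}.
\]
\end{Lemma}
\begin{proof}
Let $\psi(t)=t\ip{\mb g}{\mb d}+\frac L2t^2\norm{\mb d}^2$. Since $\ip{\mb g}{\mb d}\le0$, the step $\gamma$ minimizes $\psi$ on $[0,\bar\gamma]$. If $\delta=0$, either this interval contains $t$ or $\gamma$ minimizes $\psi$ on $\R$, so $\psi(\gamma)\le\psi(t)$. In any case $\psi(\gamma)\le0\le\norm{\mb g+Lt\mb d}^2/(2L)=\psi(t)+\norm{\mb g}^2/(2L)$. Finally $\gamma\norm{\mb d}\le\norm{\mb g}/L$, which bounds the term $-\gamma\ip{\mb e}{\mb d}$.
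\end{proof}

The last lemma is the usual variance formula for sampling without replacement.

\begin{Lemma}\label{lem:var}
Given the first $k-1$ iterations, $\mb e=\mb g^{(k)}-\nabla F(\mb x^{(k)})$ has mean zero and $\E\norm{\mb e}^2\le(1/m_k-1/n)C_2$.
\end{Lemma}
\begin{proof}
Assume $n>1$ and write $m=m_k$. The vectors $\mb v_i=\mb g_i(\mb x^{(k)})-\nabla F(\mb x^{(k)})$ sum to zero, so $\E\mb e=\mb 0$ and $\sum_{i\ne j}\ip{\mb v_i}{\mb v_j}=-\sum_i\norm{\mb v_i}^2$. Hence
\[
\E\norm{\mb e}^2=\frac1{m^2}\Big\{\frac mn-\frac{m(m-1)}{n(n-1)}\Big\}\sum_i\norm{\mb v_i}^2
=\Big(\frac1m-\frac1n\Big)\frac1{n-1}\sum_i\norm{\mb v_i}^2.\qedhere
\]
\end{proof}

\section{Proof of Theorem 1}\label{app:main}
\begin{proof}
Condition on the first $k-1$ iterations and omit the superscript $(k)$. Take $\mb y$ from Lemma~\ref{lem:error} and put
\[
\mb z=\mb x-\mb y,\qquad w=\ip{\nabla F(\mb x)}{\mb z},\qquad t=4\rho\norm{\mb z}/\omega .
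\]
None of these depends on the current sample. Convexity gives $w\ge F(\mb x)-F^*$. Also $t\le\omega/(2\kappa LD)\le1$, because $\omega\le D$ and $\kappa L\ge2$.

The algorithm takes the better of its two directions, so $\ip{\mb g}{\mb d}\le-\frac12\ip{\mb g}{\mb u-\mb p}$. Using $\norm{\mb d}\le D$, Lemma~\ref{lem:geom} and then Lemma~\ref{lem:error},
\begin{equation}\label{eq:key}
t\ip{\mb g}{\mb d}+\frac L2t^2\norm{\mb d}^2
\le-2\rho\ip{\mb g}{\mb z}+\frac{\rho^2}{\rho_*\kappa}\norm{\mb z}^2
\le-2\rho\ip{\mb g}{\mb z}+\rho w .
\end{equation}
With $\mb e=\mb g-\nabla F(\mb x)$, the descent lemma \eqref{eq:descent} and Lemma~\ref{lem:step} now give
\[
F(\mb x^{(k+1)})\le F(\mb x)-2\rho\ip{\mb g}{\mb z}+\rho w+\frac\Gamma L\norm{\mb e}+\frac{\Gamma^2}{2L}\,\delta .
\]
By Lemma~\ref{lem:var} and the choice of $m_k$, the conditional mean of $\ip{\mb g}{\mb z}$ is $w$, and that of $\norm{\mb e}$ is at most $\sqrt{C_2}(1-\rho)^{\alpha k}$. Since $\delta=1$ only on $D^{(k)}$, the numbers $h_k=\E\{F(\mb x^{(k)})-F^*\}$ satisfy
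\[
h_{k+1}\le(1-\rho)h_k+\frac{\Gamma\sqrt{C_2}}L(1-\rho)^{\alpha k}+\frac{\Gamma^2}{2L}(1-\rho)^{\beta k}.
\]
Unrolling this recursion proves the theorem, because for $\nu\in\{\alpha,\beta\}$
\[
\sum_{j=1}^k(1-\rho)^{k-j}(1-\rho)^{\nu j}\le\frac{(1-\rho)^{\nu k}}{1-(1-\rho)^{1-\nu}}.\qedhere
\]
\end{proof}

\noindent\textbf{Remark:} We used $\mb A\ne\mb 0$ only to ensure that $t\le1$ and $\rho<1$. If $\mb A=\mb 0$ and $\mb b\ne\mb 0$, then $\kappa\Gamma\ge\theta^2D\norm{\mb b}^2\ge D$. This gives both facts for $\rho\le\omega^2/\{8\kappa D\max(\Gamma,LD)\}$, which is $\rho_0$ with the gradient bound read as $\Gamma$. If $\mb A$ and $\mb b$ both vanish, $F$ is constant.

\section{Proof of Theorem 2}\label{app:block}
\begin{proof}
Condition on the past and define $\mb z,w,t,\mb e$ as above. For every block $l$, selected or not, let $\mb p_{[l]},\mb u_{[l]},\mb d_{[l]},\delta_{[l]}$ be the quantities that $\mb g_{[l]}$ would produce. They do not depend on $\mc L$. Stack the vectors into $\mb p,\mb u,\mb d$, and let $U=U_{[1]}\times\dots\times U_{[q]}$.

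Lemma~\ref{lem:geom} holds for this $U$. Indeed, its size was used only to bound the slack at $\bar{\mb u}$; each constraint involves a single block $l$, and $\bar{\mb u}_{[l]}$ is the average of the at most $N$ points of $U_{[l]}$. The pair $(\mb u,\mb p)$ attains the maximum in \eqref{eq:geom}. Summing over blocks gives $\ip{\mb g}{\mb d}\le-\frac12\ip{\mb g}{\mb u-\mb p}$, and $\norm{\mb d}\le D$ because $\mb d\in\mc P-\mc P$. So \eqref{eq:key} holds unchanged.

By \eqref{eq:descent} and Lemma~\ref{lem:step} in each selected block,
\[
F(\mb x^{(k+1)})-F(\mb x)\le\sum_{l\in\mc L}\Big\{t\ip{\mb g_{[l]}}{\mb d_{[l]}}+\frac L2t^2\norm{\mb d_{[l]}}^2+\frac{\norm{\mb g_{[l]}}\norm{\mb e_{[l]}}}L\Big\}+\frac{\Gamma^2}{2L}\sum_{l\in\mc L}\delta_{[l]} .
\]
By \eqref{eq:key} and Cauchy--Schwarz, the average of the first sum over $\mc L$ is at most $\frac rq\{-2\rho\ip{\mb g}{\mb z}+\rho w+\Gamma\norm{\mb e}/L\}$. The second sum has unconditional mean at most $\sum_l\Prob(D^{(k)}_{[l]})$. As $r\rho/q=q\hat\rho$, we obtain
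\[
h_{k+1}\le(1-q\hat\rho)h_k+q\Big\{\frac{r\Gamma\sqrt{C_2}}{q^2L}(1-\hat\rho)^{\alpha k}+\frac{\Gamma^2}{2L}(1-\hat\rho)^{\beta k}\Big\}.
\]
For $\nu\in\{\alpha,\beta\}$ and $\tau=(1-\hat\rho)^\nu$ we have $\tau-1+q\hat\rho\ge q(\tau-1+\hat\rho)>0$, so
\[
q\sum_{j=1}^k(1-q\hat\rho)^{k-j}\tau^j\le\frac{q\,\tau^{k+1}}{\tau-1+q\hat\rho}\le\frac{\tau^k}{1-(1-\hat\rho)^{1-\nu}}.
\]
Unrolling the recursion gives the stated bound.
\end{proof}

\end{document}
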